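\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Nondegeneracy and uniqueness in metric nearness]{A short proof of the equivalence between dual nondegeneracy and primal uniqueness for the metric nearness problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The metric nearness problem asks for the smallest correction, in a weighted $\ell_p$ norm, that makes given dissimilarities obey all triangle inequalities. For $p=1,\infty$, a theorem of Tang, Jiang and Wang says that the solution is unique exactly when the dual problem is nondegenerate. We give a short proof in which a nondegenerate dual solution is read off from the minimizer of a sum of exponentials. It uses no strong duality, separation theorem or subdifferential calculus. We also settle a quantifier that the original statement leaves implicit. The equivalence holds at every point in the relative interior of the dual solution set, and examples on four points show that it can fail at other dual solutions.

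We also give short proofs of the other two theoretical results of the same authors: the primal-dual error bound for $p=2$, and the characterization of dual nondegeneracy by the generalized Jacobian.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Measured distances often violate the triangle inequality, while many methods for clustering and indexing depend on it. The metric nearness problem, studied by Brickell et al.\ \cite{BDST}, repairs such data at least cost. Its $\ell_1$ version includes the linear programming relaxation of correlation clustering (see \cite{VGWS}).

For $n\geq3$ points, let $n_1=n(n-1)/2$ and $n_2=n(n-1)(n-2)/2$. Write the dissimilarities as a vector $\tilde x\in\R^{n_1}$ and the $n_2$ inequalities $x_{ij}-x_{ik}-x_{jk}\leq0$ as $Ax\leq0$. In terms of the correction $y=x-\tilde x$, the problem is
\begin{equation}\label{primal}
\min_{y\in\R^{n_1}}\big\{q(Dy)\ \big|\ Ay\leq b\big\},
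\end{equation}
where $b=-A\tilde x$, $q(\cdot)=\|\cdot\|_p$ and $D$ is a diagonal matrix of positive weights. With $C_1=\R^{n_2}_+$ and $C_2$ the unit ball of the norm dual to $q$, the dual problem is
\begin{equation}\label{dual}
\min_{u\in C_1,\ v\in C_2}\big\{\ip{b}{u}\ \big|\ A^Tu+D^Tv=0\big\}.
\end{equation}

Tang, Jiang and Wang \cite{TJW} solved very large instances of \eqref{primal} by a proximal augmented Lagrangian method (PALM). Their analysis gives an error bound for $p=2$ (Proposition 3.4 there) and shows that dual nondegeneracy governs the nonsingularity of the Newton matrices (Theorem 4.1). It culminates in their Theorem 4.8: \emph{for $p=1,\infty$, if zero does not solve \eqref{primal}, then the dual nondegeneracy condition holds if and only if the solution of \eqref{primal} is unique.} The proof passes through six auxiliary results on epiderivatives, polar cones, relative interiors and critical cones. All our references and corrections concern the arXiv version of November 2022; we have not compared it with the journal version.

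Nondegeneracy is a property of one dual solution, and Theorem 4.8 does not say which one is meant when there are several. This matters: \emph{read as a claim about an arbitrary dual solution, the theorem is false}, for both $p=1$ and $p=\infty$. We prove it for every dual solution in the relative interior of the dual solution set. This gives the statement as printed when the dual solution is unique, and in all cases it shows that primal uniqueness is equivalent to the existence of a nondegenerate dual solution.

Uniqueness in polyhedral optimization has a long history. For linear programming, see Mangasarian \cite{Man}, Tijssen and Sierksma \cite{TS} and Szil\'agyi \cite{Szi}. The usual link with dual nondegeneracy there is the strict complementarity theorem of Goldman and Tucker \cite{GT}. Zhang et al.\ \cite{ZYC} treated $\ell_1$ minimization by linear programming duality. Gilbert \cite{Gil} gave a shorter proof and an extension to polyhedral gauges, by showing that zero is interior to the subdifferential and then computing that interior. The closest work, and the simplest earlier route we know, is that of Mousavi and Shen \cite[Section 3.1]{MS}. They reduce uniqueness to a homogeneous system of active inequalities and obtain positive multipliers from strong duality for an auxiliary linear program. The existence of a nondegenerate dual solution can be deduced from their results, so we claim a simpler proof of the equivalence and not the equivalence itself.

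In this paper, we write the dual solution down directly. Uniqueness makes the sum of the exponentials of the active linear forms coercive, and the terms of this sum at its minimizer are the required multipliers. Thus the only existence result we need is that a continuous coercive function attains its minimum. The reduction to active inequalities and our closing orthogonality computation also occur in \cite[Theorem 3.1 and Proposition 3.1]{MS}. What we remove is the auxiliary program and the duality theorem behind it. Positive multipliers of this kind are the subject of Stiemke's alternative \cite{Sti}, and the exponential device is borrowed from known proofs of Gordan's alternative \cite[Section 2.2]{BL} and of the existence of martingale measures \cite{Rog}.

The other two results of \cite{TJW} can be shortened as well. The error bound is proved there by a contradiction argument along sequences, modelled on \cite{IKS}, followed by Robinson's theorem on polyhedral multifunctions \cite{Rob}. We show that Robinson's theorem alone suffices once the multipliers are rescaled. This is the familiar scaling between a Euclidean norm and its square, used for instance in the scaled lasso \cite{SZ}. Error bounds for related models appear in \cite{LL,WXS}. For the Newton matrices we use one observation on the range of the Jacobian of a projection. The orthogonal projector that appears in it is well known (see \cite{HS}), and related nonsingularity criteria are given in \cite{DFL}.

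Section \ref{sec:prelim} fixes the definitions, and Section \ref{sec:eb} proves the error bound. Section \ref{sec:theory} treats the generalized Jacobian and then the main result, Theorem \ref{thm:main}. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} sums up. The proof of the main result is contained in Subsection \ref{sec:main} and can be read directly after Section \ref{sec:prelim}.

\subsection{Additional notations}
The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $e_i$, the $i$th row of $A$ is $A_i$, and $\Ran$ is the range of a matrix. For a closed convex set $C$, we write $\ri C$, $\Pi_C$, $\T_C$ and $\N_C$ for its relative interior, projection, tangent cone and normal cone. The normal cone is empty outside $C$. For a convex cone $T$, its polar is $T^\circ$ and $\lin T=T\cap(-T)$. The Clarke Jacobian $\partial\Pi_C(x)$ is the convex hull of all limits of Jacobians of $\Pi_C$ at points of differentiability tending to $x$.

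\section{Preliminaries}\label{sec:prelim}

It is convenient to treat the two dual variables together. Put
\[
w=(u,v),\quad K=C_1\times C_2,\quad By=(Ay,Dy),\quad z(y)=(Ay-b,Dy).
\]
The function $f(y)=\sup_{w\in K}\ip{w}{z(y)}$ equals $q(Dy)$ if $Ay\leq b$ and $+\infty$ otherwise. The Karush--Kuhn--Tucker (KKT) system is
\begin{equation}\label{kkt}
B^Tw=0,\qquad z(y)\in\N_K(w),
\end{equation}
and its second condition means that $w\in K$ and $\ip{w}{z(y)}=f(y)$. As in \cite{TJW}, we fix a solution $(\bar y,\bar w)=(\bar y,\bar u,\bar v)$ of \eqref{kkt}.

Let $S$ and $\Lambda$ be the solution sets of \eqref{primal} and \eqref{dual}. For every $y$ and every dual feasible $w$,
\begin{equation}\label{weak}
-\ip{b}{u}=\ip{w}{z(y)}\leq f(y),
\end{equation}
with equality exactly when \eqref{kkt} holds. Since equality is attained at $(\bar y,\bar w)$, the solution set of \eqref{kkt} is $\Omega=S\times\Lambda$.

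For $w\in K$, let $L(w)=\lin\T_K(w)=\lin\T_{C_1}(u)\times\lin\T_{C_2}(v)$. Normal vectors at $w$ are orthogonal to this subspace, so
\begin{equation}\label{orth}
z(y)\perp L(w)\qquad\text{for all } y\in S,\ w\in\Lambda.
\end{equation}
If $p=1$ or $\infty$, then $K$ is a polyhedron and its tangent directions are its feasible directions. Hence
\begin{equation}\label{twosided}
L(w)=\{\xi\ |\ w\pm\varepsilon\xi\in K\text{ for some }\varepsilon>0\}.
\end{equation}

A dual solution $w$ is \emph{nondegenerate} if
\begin{equation}\label{nd}
B^TL(w)=A^T\lin\T_{C_1}(u)+D^T\lin\T_{C_2}(v)=\R^{n_1}.
\end{equation}
The \emph{strict Robinson constraint qualification} (SRCQ) of the dual problem at $(\bar y,\bar w)$ is
\begin{equation}\label{srcq}
B^T\big(\T_K(\bar w)\cap z(\bar y)^\perp\big)=\R^{n_1}.
\end{equation}
These are the conditions of \cite[Section 4]{TJW}, written for the product $K$.

We quote two known results. Neither is used for the main theorem.

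\begin{proposition}[Robinson \cite{Rob}]\label{prop:rob}
Let $Q$ be a multifunction between Euclidean spaces whose graph is a finite union of polyhedral convex sets, and let $Q^{-1}(0)\neq\emptyset$. There are $\varepsilon,\kappa_0>0$ such that $\dist(x,Q^{-1}(0))\leq\kappa_0\|s\|$ whenever $s\in Q(x)$ and $\|s\|\leq\varepsilon$.
\end{proposition}

\begin{proposition}[{\cite[Proposition 1]{MSZ}}]\label{prop:psd}
If $C$ is nonempty, closed and convex, then every element of $\partial\Pi_C(x)$ is symmetric and positive semidefinite.
\end{proposition}

\section{The error bound condition for PALM}\label{sec:eb}

The convergence rate of PALM in \cite{TJW} rests on an error bound for the operator
\[
\T_l(y,w)=\{B^Tw\}\times\big(\N_K(w)-z(y)\big),
\]
whose zero set is $\Omega$. For $p=1,\infty$, Proposition \ref{prop:rob} applies to $\T_l$ itself. For $p=2$, it applies after a change of scale.

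\begin{proposition}\label{prop:eb}
Let $p=2$ and suppose that zero does not solve \eqref{primal}. For every $\delta>0$ there is $\kappa>0$ such that
\[
\dist((y,w),\Omega)\leq\kappa\dist(0,\T_l(y,w))\qquad\text{whenever }\dist((y,w),\Omega)\leq\delta.
\]
\end{proposition}

\begin{proof}
Problem \eqref{primal} has the same solutions as the strictly convex quadratic program $\min\{\frac12\|Dy\|^2\,|\,Ay\leq b\}$. So $S=\{\bar y\}$, and $\bar r=\|D\bar y\|>0$. The KKT operator of this program,
\[
Q(y,w)=\{B^Tw\}\times\big(\N_{C_1}(u)-Ay+b\big)\times\{v-Dy\},
\]
has a graph that is a finite union of polyhedra.

Let $t=(t_1,t_2,t_3)\in\T_l(y,w)$ and put $r=\|Dy+t_3\|$. Since $Dy+t_3$ is normal to the unit ball at $v$, it equals $rv$. Also $\N_{C_1}(u)\subseteq\N_{C_1}(ru)$. Therefore
\begin{equation}\label{scale}
(rt_1,t_2,t_3)\in Q(y,rw).
\end{equation}
Taking $t=0$ gives $\{\bar y\}\times\bar r\Lambda\subseteq Q^{-1}(0)$. Conversely, $0\in Q(y,w)$ forces $y=\bar y$ and $v=D\bar y$, and then $(\bar y,w/\bar r)$ satisfies \eqref{kkt}. Thus $Q^{-1}(0)=\{\bar y\}\times\bar r\Lambda$.

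The set $\Omega$ is compact. Indeed, let $\tilde x+y^0$ be the vector of ones, so that all entries of $Ay^0-b$ equal $-1$. For $w\in\Lambda$, \eqref{weak} gives $0\leq\ip{w}{z(y^0)}\leq\|Dy^0\|-\|u\|_1$.

Now suppose that $\dist((y,w),\Omega)\leq\delta$ and $t\in\T_l(y,w)$. Then $(y,w)$ lies in a fixed bounded set, and so does $r$ if $\|t\|\leq1$. By \eqref{scale} and Proposition \ref{prop:rob}, there is $\eta>0$ such that, for $\|t\|\leq\eta$, some $w'\in\Lambda$ satisfies
\[
\|y-\bar y\|+\|rw-\bar rw'\|=O(\|t\|).
\]
Here $\eta$ and the implied constant do not depend on $(y,w,t)$. It follows that $|r-\bar r|\leq\|D(y-\bar y)+t_3\|=O(\|t\|)$, and so
\[
\bar r\|w-w'\|\leq\|rw-\bar rw'\|+|r-\bar r|\,\|w\|=O(\|t\|).
\]
This proves $\dist((y,w),\Omega)=O(\|t\|)$ for $\|t\|\leq\eta$. For $\|t\|>\eta$, the distance is at most $(\delta/\eta)\|t\|$.
\end{proof}

\section{Theoretical results}\label{sec:theory}

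We now relate the nondegeneracy condition \eqref{nd} first to the Newton matrices of PALM and then to the uniqueness of the primal solution.

\subsection{Nondegeneracy and the generalized Jacobian}
Let $\sigma>0$, and let $\varphi$ be the augmented Lagrangian with multiplier $\bar w$ and parameter $\sigma$, so that $\nabla\varphi(y)=B^T\Pi_K(\bar w+\sigma z(y))$. The generalized Jacobian $\hat\partial^2\varphi(\bar y)$ of \cite{TJW} consists of the matrices
\[
\sigma(A^TUA+D^TVD),\qquad U\in\partial\Pi_{C_1}(\bar u+\sigma(A\bar y-b)),\quad V\in\partial\Pi_{C_2}(\bar v+\sigma D\bar y).
\]

\begin{proposition}\label{prop:range}
Let $C\subseteq\R^m$ be a nonempty polyhedral convex set or the Euclidean unit ball. Let $x\in\R^m$ and $L=\lin\T_C(\Pi_C(x))$. Then $\Ran V\supseteq L$ for every $V\in\partial\Pi_C(x)$, with equality for at least one $V$.
\end{proposition}

\begin{proof}
Let $C$ be polyhedral. Translate so that $\Pi_C(x)=0$, and put $T=\T_C(0)$. Then $x\in T^\circ$, so $\Pi_T(x)=0$. Since $C\subseteq T$ and the two sets agree near $0$, we have $\Pi_C=\Pi_T$ near $x$. The cone $T$ is invariant under translation by $L$, which gives
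\[
\Pi_T(x'+\xi)=\Pi_T(x')+\xi\qquad(x'\in\R^m,\ \xi\in L).
\]
Hence every $V\in\partial\Pi_C(x)$ fixes $L$ pointwise. The same identity shows that $\Pi_T$ agrees on the convex cone $T^\circ+L$ with the orthogonal projector $P$ onto $L$. This cone has nonempty interior, because a vector orthogonal to it lies both in $T\cap(-T)=L$ and in $L^\perp$. So $x$ is a limit of its interior points, and $P\in\partial\Pi_C(x)$.

For the ball, $\Pi_C(x)=x/\max\{1,\|x\|\}$. If $\|x\|<1$, then $V=I_m$ and $L=\R^m$. Otherwise $L=x^\perp$ and $V=\|x\|^{-1}(I_m-\theta xx^T/\|x\|^2)$, where $\theta=1$ if $\|x\|>1$ and $\theta$ ranges over $[0,1]$ if $\|x\|=1$. The range contains $L$, and equals $L$ for $\theta=1$.
\end{proof}

\begin{theorem}\label{thm:jac}
Let $p\in\{1,2,\infty\}$. The dual solution $\bar w$ is nondegenerate if and only if every element of $\hat\partial^2\varphi(\bar y)$ is nonsingular.
\end{theorem}

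\begin{proof}
Each element is $\sigma B^TMB$ with $M=\operatorname{Diag}(U,V)$. By Proposition \ref{prop:psd}, $B^TMB$ and $MB$ have the same kernel, so $\Ran(B^TMB)=B^T\Ran M$. By \eqref{kkt}, $\Pi_K(\bar w+\sigma z(\bar y))=\bar w$. Proposition \ref{prop:range} now shows that $B^T\Ran M$ always contains $B^TL(\bar w)$, and equals it for some $M$.
\end{proof}

\subsection{Nondegeneracy and primal uniqueness when $p=1$ or $p=\infty$}\label{sec:main}

In this case $C_2$ is a polytope, and $q(x)$ is the maximum of $\ip{g}{x}$ over its vertices $g$. Let
\[
I=\{i\ |\ A_i\bar y=b_i\},\qquad G=\{g\text{ a vertex of }C_2\ |\ \ip{g}{D\bar y}=q(D\bar y)\}.
\]
The set $G$ is nonempty. The critical cone of \eqref{primal} at $\bar y$ consists of the feasible directions along which the objective does not increase to first order:
\[
\mathcal{C}(\bar y)=\{d\ |\ A_id\leq0\ \ (i\in I),\quad\ip{g}{Dd}\leq0\ \ (g\in G)\}.
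\]

\begin{proposition}\label{prop:exp}
If $\mathcal{C}(\bar y)=\{0\}$, then \eqref{dual} has a nondegenerate solution.
\end{proposition}

\begin{proof}
Consider the smooth function
\[
\psi(d)=\sum_{i\in I}\exp(A_id)+\sum_{g\in G}\exp\ip{g}{Dd}.
\]
By hypothesis, the largest exponent is positive on the unit sphere, and hence at least some $\gamma>0$ there. So $\psi(d)\geq\exp(\gamma\|d\|)$, and $\psi$ has a minimizer $d^*$. With $Z=\sum_{g\in G}\exp\ip{g}{Dd^*}$, put $u_i=0$ for $i\notin I$ and
\[
u_i=\frac{\exp(A_id^*)}{Z}\quad(i\in I),\qquad
\lambda_g=\frac{\exp\ip{g}{Dd^*}}{Z}\quad(g\in G),\qquad
v=\sum_{g\in G}\lambda_gg.
\]
The $\lambda_g$ sum to one, so $w=(u,v)\in K$ and $\ip{w}{z(\bar y)}=q(D\bar y)$. Moreover, $B^Tw=\nabla\psi(d^*)/Z=0$. Thus $w\in\Lambda$.

All these weights are positive. Hence, for $i\in I$, $g\in G$ and small $\varepsilon>0$, the vectors $u\pm\varepsilon e_i$ are nonnegative and the vectors $v\pm\varepsilon(g-v)$ are convex combinations of $G$. By \eqref{twosided}, $L(w)$ contains $(e_i,0)$ and $(0,g-v)$. Any $d$ orthogonal to $B^TL(w)$ therefore satisfies
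\[
A_id=0\quad(i\in I),\qquad\ip{g}{Dd}=\ip{v}{Dd}=-\ip{u}{Ad}=0\quad(g\in G).
\]
So $d\in\mathcal{C}(\bar y)=\{0\}$, which proves \eqref{nd}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p=1$ or $p=\infty$, and let $(\bar y,\bar w)$ be any solution of \eqref{kkt}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\bar y$ is the unique solution of \eqref{primal};
\item[(b)] $\mathcal{C}(\bar y)=\{0\}$;
\item[(c)] some dual solution is nondegenerate;
\item[(d)] every dual solution in $\ri\Lambda$ is nondegenerate;
\item[(e)] the SRCQ \eqref{srcq} holds at $(\bar y,\bar w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The set $S$ is defined by the finitely many inequalities $A_iy\leq b_i$ and $\ip{g}{Dy}\leq q(D\bar y)$, where $g$ runs over all vertices of $C_2$. Those active at $\bar y$ are indexed by $I$ and $G$. If $d\in\mathcal{C}(\bar y)$, then $\bar y+\varepsilon d\in S$ for small $\varepsilon>0$, so $d=0$.

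(b)$\Rightarrow$(c). This is Proposition \ref{prop:exp}.

(c)$\Rightarrow$(a). Let $w\in\Lambda$ be nondegenerate and let $y\in S$. Write $y-\bar y=B^T\xi$ with $\xi\in L(w)$. By \eqref{orth}, $\|y-\bar y\|^2=\ip{\xi}{z(y)-z(\bar y)}=0$.

This proves the equivalence of uniqueness and nondegeneracy. To add (d) and (e), let $w$ again denote the dual solution in (c).

(c)$\Leftrightarrow$(d). Any $w'\in\ri\Lambda$ can be written as $\theta w+(1-\theta)w''$ with $w''\in\Lambda$ and $0<\theta<1$. If $w\pm\varepsilon\xi\in K$, then $w'\pm\theta\varepsilon\xi\in K$. So $L(w')\supseteq L(w)$, and $w'$ is nondegenerate. The converse holds because the nonempty convex set $\Lambda$ has a relative interior point.

(c)$\Rightarrow$(e). Given $\xi\in L(w)$, choose $\varepsilon>0$ with $w+\varepsilon\xi\in K$ and put $\zeta=(w+\varepsilon\xi-\bar w)/\varepsilon$. Then $\zeta\in\T_K(\bar w)$ and $B^T\zeta=B^T\xi$. Also $\zeta\perp z(\bar y)$, by \eqref{orth} and $\ip{w}{z(\bar y)}=f(\bar y)=\ip{\bar w}{z(\bar y)}$. So the left side of \eqref{srcq} contains $B^TL(w)=\R^{n_1}$.

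(e)$\Rightarrow$(a). For $y\in S$, write $y-\bar y=B^T\zeta$ with $\zeta\in\T_K(\bar w)\cap z(\bar y)^\perp$. Since $z(y)\in\N_K(\bar w)$, we get $\|y-\bar y\|^2=\ip{\zeta}{z(y)}\leq0$.
\end{proof}

\begin{remark}
The theorem assumes neither strict complementarity nor $\bar y\neq0$. The proof is unchanged for arbitrary $A$, $b$, $D$ and any polyhedral norm $q$. The equivalences (b)$\Leftrightarrow$(e) and (a)$\Leftrightarrow$(b) are Theorem 4.4 and Proposition 4.7 of \cite{TJW}.
\end{remark}

\section{Counterexamples}\label{sec:examples}

We show that $\ri\Lambda$ cannot be replaced by $\Lambda$ in Theorem \ref{thm:main}(d), even when zero is not a solution. Take $n=4$ and unit weights, and order the coordinates as $12,13,23,14,24,34$. The inequalities $x_{12}\leq x_{13}+x_{23}$ and $x_{12}\leq x_{14}+x_{24}$ correspond to the rows
\[
A_1=(1,-1,-1,0,0,0),\qquad A_2=(1,0,0,-1,-1,0).
\]

\subsection{An example for the $\ell_1$ norm}
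Let $\tilde x=(3,1,1,1,1,1)$, so that $b_1=b_2=-1$. Averaging the first two constraints gives
\[
1\leq-y_{12}+\tfrac12(y_{13}+y_{23}+y_{14}+y_{24})\leq\|y\|_1
\]
for every feasible $y$. Equality throughout forces $y=\bar y=(-1,0,0,0,0,0)$. This point is feasible, so it is the unique solution.

The pair $\bar u=e_1$, $\bar v=-A_1^T$ is dual feasible and has $-\ip{b}{\bar u}=1$. By \eqref{weak}, it is optimal. The vector $\bar u$ has one positive entry, and $\bar v$ lies in the relative interior of a three-dimensional face of the cube $C_2$. Hence $\dim L(\bar w)=1+3<6$, and \eqref{nd} fails.

\subsection{An example for the $\ell_\infty$ norm}
Let $\tilde x=(5,1,1,1,1,5)$. All four triangles have sides $5,1,1$. A feasible correction with $\|y\|_\infty\leq1$ must lower each long side by $1$ and raise each short side by $1$. The resulting point $\bar y=(-1,1,1,1,1,-1)$ is feasible, so it is the unique solution.

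Here $b_1=-3$. The pair $\bar u=e_1/3$, $\bar v=-A_1^T/3$ is dual feasible with $-\ip{b}{\bar u}=1$, and is therefore optimal. Now $\bar v$ lies in the relative interior of a two-dimensional face of the $\ell_1$ ball $C_2$. Hence $\dim L(\bar w)=1+2<6$, and \eqref{nd} fails again.

\begin{remark}
The step of \cite{TJW} that breaks down is its Proposition 2.1, which asserts that a multiplier lies in the relative interior of the subdifferential whenever the critical cone is a subspace. In both examples the critical cone is $\{0\}$, yet $\bar u_2=0$ although the second constraint is active. By Theorem \ref{thm:main}, the SRCQ holds at these KKT points. So the equivalence of the SRCQ and nondegeneracy in Proposition 4.6 of \cite{TJW} also fails for arbitrary multipliers, although it holds on $\ri\Lambda$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $p=1,\infty$, minimizing one sum of exponentials turns uniqueness of the primal solution into a nondegenerate dual solution, and the converse is an orthogonality relation. Uniqueness is then equivalent to the SRCQ at any dual solution, and to nondegeneracy at any dual solution in the relative interior. By Theorem \ref{thm:jac}, it guarantees nonsingular Newton matrices at the latter points, while the examples show that singular ones can occur on the relative boundary. For $p=2$, the error bound needed by PALM is that of a quadratic program with rescaled multipliers.

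\end{document}
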